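# Inference of community numbers beyond the reach of a partial network

Claude

*Autonomous unpublished manuscript*

*Abstract:* Existing methods for inferring the number of communities $K$ from one individual's local view assume that she has friends in every community. We remove this assumption and find the exact sparsity at which $K$ can still be inferred, for every knowledge depth $L\ge2$. Suppose that $h$ communities lie beyond her reach and are attached to $r<h$ communities within it. For almost all parameters, $K$ can be tested consistently if and only if the average degree is of larger order than $n^{(1-1/m)/L}$. Here $m$ is the least integer, at least three, with $h(r+1)<\binom{r+m}{m}$, apart from four exceptional cases in which $m$ is smaller by one. At these thresholds the individual sees a vanishing fraction of the nodes. We also find, parameter by parameter, the exact threshold at which the count can be certified, with or without degree correction. The proofs show that a sparse partial network reveals a precise number of moments of a mixing measure.

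*Key words and phrases:* Alexander–Hirschowitz theorem, community structure, method of moments, partial network, phase transition.

## 1. Introduction

Most methods for community detection take the number of communities $K$ as an input. Under the stochastic block model (SBM, Holland et al., 1983) and its variants, this number can be chosen by cross validation (Chen and Lei, 2018), penalized likelihood (Wang and Bickel, 2017) or sequential testing (Bickel and Sarkar, 2016; Lei, 2016; Jin et al., 2023; Wu et al., 2026). All of these methods use the complete network.

Han et al. (2024) introduced a framework in which one observes only the paths of length at most $L$ that start at an individual O. They studied community detection for $L=2$, with degrees of larger order than $\sqrt n$. For $L=2$ and dense networks, Zhu et al. (in press) constructed a Tracy–Widom test of

$$H_0:K=K_0\quad\text{against}\quad H_1:K>K_0, \tag{1.1}$$

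and a consistent estimator of $K$. They listed sparse networks and degree correction as open directions.

Both papers assume that O has friends in every community. This excludes a basic difficulty of a local view: the observer may have no contact with most of the groups that she wants to count. A member of a criminal cell, for example, may know only her own cell and the leadership. In such a network, the rank of the observed signal no longer determines $K$.

This paper shows that such communities can be counted, and determines when. Let $d$ be the order of the average degree. Suppose that $h$ communities cannot be reached from O in fewer than $L$ steps, and that they are attached to $r<h$ communities that can. We prove that (1.1) can be tested consistently, for almost all parameters, if and only if

$$d\gg n^{(1-1/m)/L}, \tag{1.2}$$

where $m$ is the least degree of a nonzero polynomial in $r$ variables that is singular at $h$ general points (Theorem 2). For $L=2$ the thresholds form the sequence $n^{1/3},n^{3/8},n^{2/5},\ldots$, all below $\sqrt n$. For instance, an individual with friends in five communities besides her own can count twenty further communities once $d\gg n^{3/8}$.

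We then treat every parameter value, and find the exact threshold at which a rule that is allowed to abstain can certify the count (Theorem 3). This result covers degree-corrected models with finitely many degree values. Finally, we allow all communities to be linked to each other while O's own ties are selective. If all her friends lie in one community, the threshold is $n^{(K-1)/(2K-1)}$ (Theorem 4).

The results rest on Theorem 1, which identifies the moments that a partial network does and does not reveal. Several ingredients come from earlier work. Lindsay (1989) counted mixture components through moments, and Vandermeulen and Scott (2019) found the number of grouped observations needed in the worst case. Algebraic methods for generic identifiability appear in Allman et al. (2009), and Améndola et al. (2018) connected mixture moments with the theorem of Alexander and Hirschowitz (1995). Moment matching is a standard source of lower bounds for Poisson mixtures (Wu and Yang, 2016). Our clustering step uses the reduction of Florescu and Perkins (2016) through nodes of degree two, and one lower bound is a second moment argument in the style of Mossel et al. (2015). Davison and Ward (2026) study the related problem of recovering memberships from aggregated contact counts. At our thresholds, almost every node has no observed contact at all.

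Section 2 presents the setup and the procedure, and Section 3 states its asymptotic properties and the matching lower bounds. Section 4 gives examples and an extension, and Section 5 concludes. All proofs are in the Supplementary Material.

**Notations.** We write $a_n\gg b_n$ if $a_n/b_n\to\infty$, and $a_n\asymp b_n$ if the ratio is bounded away from zero and infinity. For a multi-index $\alpha$, let $|\alpha|=\sum_a\alpha_a$ and $x^\alpha=\prod_a x_a^{\alpha_a}$. The unit multi-indices are $e_a$, and $(x)_t=x(x-1)\cdots(x-t+1)$. A polynomial is *singular* at a point if it vanishes there together with its gradient. "With high probability" means with probability tending to one. The positive constants $c,C$ may depend on the model but not on $n$.

## 2. Methodology

### 2.1 Setup: visible and hidden communities

The network consists of O and $n$ other nodes. The individual O belongs to community 1, and the other labels $g_i$ are independent with law $\pi=(\pi_1,\ldots,\pi_K)$, where all $\pi_k>0$. Given the labels, edges appear independently with probabilities $\rho P_{g_ig_j}$, where $\mathbf P$ is symmetric and nonnegative.

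The triple $(K,\pi,\mathbf P)$ is fixed and unknown. The sequence $\rho=\rho_n\to0$ is known, and $d=n\rho$. Since the scale of $\mathbf P$ is free, only the order of the degrees is assumed known.

Fix $L\ge2$, and let $V_j$ be the set of nodes at distance $j$ from O. The *partial network* consists of all edges with an endpoint in $V_0\cup\cdots\cup V_{L-1}$. We call the nodes of $S=V_{L-1}$ *respondents*, and put $N=|S|$. Nodes outside $V_0\cup\cdots\cup V_{L-1}$ are *outsiders*. When $L=2$, the respondents are O's friends.

Join communities $k$ and $l$ when $P_{kl}>0$, and divide the communities by their distance from community 1:

- the *inner* communities $I$ are at distance at most $L-2$;
- the *gateway* communities $D$ are at distance $L-1$;
- the remaining communities $H$ are *hidden*.

Let $F=I\cup D$, $r=|D|$ and $h=|H|$, so that $K=|F|+h$. No respondent belongs to a hidden community. We call $(\pi_F,\mathbf P_{FF})$ the *visible part* of the model.

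The *profile* of community $k$ is $x_k=(P_{ak})_{a\in F}$. A hidden profile vanishes outside $D$, so it can be regarded as a point of $[0,\infty)^r$. Edges between members of hidden communities are never observed. The law of the partial network therefore depends only on the visible part and on the measure

$$\nu=\sum_{k\in H}\pi_k\delta_{x_k}.$$

We use the moments

$$y_\alpha=\int x^\alpha\,d\nu,\qquad z_\alpha=y_\alpha+\sum_{a\in F}\pi_ax_a^\alpha,\qquad G_{ab}=z_{e_a+e_b}=\sum_{k=1}^K\pi_kP_{ak}P_{bk}. \tag{2.1}$$

### 2.2 Motivation: moments and polynomial interpolation

There are about $d^{L-1}$ respondents, so an outsider has about $d^L/n$ observed links on average. When this is small, the number of outsiders with $m$ observed links is of order

$$\lambda_m=n\,(d^L/n)^m. \tag{2.2}$$

These outsiders carry the information on moments of order $m$. Note that $\lambda_m\to\infty$ is the same condition as (1.2).

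It remains to ask how many moments distinguish $h$ atoms from $h+1$. Let $v(x)=(x^\alpha)_{|\alpha|\le m}$ for $x\in\mathbb R^r$, and consider the moment map

$$\varphi_h(w,x)=\sum_{k=1}^h w_k\,v(x_k). \tag{2.3}$$

When all $w_k\ne0$, the range of its differential is spanned by the vectors $v(x_k)$ and $\partial_av(x_k)$. The orthogonal complement of this range is the space of polynomials of degree at most $m$ that are singular at every $x_k$. Its dimension is given by a classical theorem.

**Lemma 1.** (Alexander and Hirschowitz, 1995; see also Brambilla and Ottaviani, 2008) *Let $m\ge3$. For $(x_1,\ldots,x_h)$ outside a proper algebraic set, the space of polynomials of degree at most $m$ in $r$ variables that are singular at every $x_k$ has dimension $\max\{\binom{r+m}{m}-h(r+1),0\}$. The only exceptions are*

$$(r,h,m)\in\mathcal E=\{(2,5,4),\ (3,9,4),\ (4,7,3),\ (4,14,4)\},$$

*where the dimension is one.*

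We accordingly define

$$m(r,h)=\min\Big\{m\ge3:\ h(r+1)<\binom{r+m}{m}\ \text{ or }\ (r,h,m)\in\mathcal E\Big\}. \tag{2.4}$$

A quadratic that is singular at $r+1$ affinely independent points is zero. Hence for $h>r$, the number $m(r,h)$ is the least degree of a nonzero polynomial singular at $h$ general points.

### 2.3 Test statistic and estimation algorithm

For a given $m\ge3$, the moments of $\nu$ are estimated in four steps.

*Step 0 (thinning).* If $d^L>n^{1-1/(m+1)}$, retain each observed edge independently, with the probability that reduces $d$ to equality. Then recompute the partial network. Distances can only increase, so the result is exactly the partial network of the same model with a smaller $\rho$. Steps 1–3 use this smaller value.

*Step 1 (grouping the respondents).* Divide the outsiders by index into halves $J_1$ and $J_2$.

- If $m\le L$, sort the respondents by their number of links to $J_1$, and cut the list at gaps larger than $d/\log n$.
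- If $m\ge L+1$, take a Poisson$(n/4)$ number of nodes from $J_1$. Join two respondents whenever one of these nodes is linked to both and to no other respondent. Cluster the resulting graph by the spectral method of Section S2.

Denote the groups by $\widehat S_a$, $a\in\widehat F$, their sizes by $\widehat N_a$, and the group of respondent $i$ by $\widehat g_i$.

*Step 2 (moments).* Let $\widehat P_{ab}$ be the edge density between $\widehat S_a$ and $\widehat S_b$, divided by $\rho$. With $X_{ja}$ the number of links from outsider $j$ to $\widehat S_a$, put

$$\widehat z_\alpha=\frac1{|J_2|}\sum_{j\in J_2}\prod_{a\in\widehat F}\frac{(X_{ja})_{\alpha_a}}{(\rho\widehat N_a)^{\alpha_a}},\qquad \widehat G_{ab}=\widehat z_{e_a+e_b}. \tag{2.5}$$

*Step 3 (removing the visible communities).* Fix a breadth-first search tree from O, with ties broken by index. For $u\in V_{L-2}$, let $\widehat g_u$ index the row of $\widehat G$ nearest to $d^{-1}\sum_i\widehat P_{\widehat g_i\cdot}$, where the sum runs over the children $i$ of $u$. Put

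$$\widehat\pi_a=\frac{\widehat N_a}{d\sum_{u\in V_{L-2}}\widehat P_{\widehat g_ua}},\qquad \widehat y_\alpha=\widehat z_\alpha-\sum_{b\in\widehat F}\widehat\pi_b\prod_{a\in\widehat F}\widehat P_{ab}^{\,\alpha_a}. \tag{2.6}$$

Let $\tau_m=1/\log(2+\min\{\lambda_m,n\})$, computed before thinning, and let $\widehat D=\{a:\widehat y_{e_a}>\tau_m\}$. Our test statistic is

$$T_m(h_0)=\inf_{w\ge0,\ x\ge0}\big\|\widehat y-\varphi_{h_0}(w,x)\big\|, \tag{2.7}$$

where $\widehat y$ lists the estimated moments of order at most $m$ in the coordinates $\widehat D$.

To test (1.1), first run Steps 0–3 with $m=3$. Put $\widehat r=|\widehat D|$ and $h_0=K_0-|\widehat F|$. The rejection rule is

$$\text{reject }H_0\quad\text{when}\quad T_m(h_0)>\tau_m,\qquad m=m(\widehat r,h_0). \tag{2.8}$$

Applying it sequentially gives an estimator of $K$.

**Algorithm 1** Estimation of $K$.

1. Run Steps 0–3 with $m=3$ to obtain $|\widehat F|$ and $\widehat r$. If $\widehat r=0$, return $\widehat K=|\widehat F|$.
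2. For $h_0=1,\ldots,n$, run Steps 0–3 with $m=m(\widehat r,h_0)$, and stop if $T_m(h_0)\le\tau_m$.
3. Return $\widehat K=|\widehat F|+h_0$.

## 3. Asymptotic properties

We use two assumptions.

**Assumption 1.** *The diagonal of $\mathbf P$ is positive, the rows of $\mathbf P$ indexed by $F$ are distinct, and the hidden profiles are distinct and nonzero.*

**Assumption 2.** *The numbers $(\mathbf P\pi)_a$, $a\in I$, are distinct.*

The distinctness in Assumption 1 is needed for $K$ to be identifiable. Merging two hidden communities with the same profile does not change the law of the partial network. A nonzero profile means that the community can be reached in $L$ steps. We do not require $\mathbf P$ to be nonsingular. Assumption 2 is not used in Theorems 1 and 3, and it holds automatically when $L=2$.

A sequence of tests is *consistent* if both error probabilities tend to zero.

**Theorem 1.** *(Information in a partial network) Fix $L\ge2$ and $m\ge3$.*

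*(a) Suppose that Assumption 1 holds and $\lambda_m\to\infty$. If $m\le L$, suppose also that the numbers $(\mathbf P\pi)_a$, $a\in F$, are distinct. Then $|\widehat F|=|F|$ with high probability. After relabeling, the errors of $\widehat\pi_a$, $\widehat P_{ab}$, $\widehat z_\alpha$ and $\widehat y_\alpha$, $|\alpha|\le m$, are all $o_p(\tau_m)$.*

*(b) Suppose that two models have the same visible part and the same $y_\alpha$ for $|\alpha|\le m-1$. If $\lambda_m\not\to\infty$, no test between them is consistent.*

Now fix a visible part with positive diagonal, $r\ge1$ and $y_0=1-\sum_{a\in F}\pi_a>0$. Let $\Theta_h$ be the set of choices of $h$ positive proportions with sum $y_0$ and $h$ profiles in $(0,\infty)^r$. "Almost everywhere" refers to Lebesgue measure on $\Theta_h$.

**Theorem 2.** *(Sharp threshold for almost all parameters) Suppose that Assumption 2 holds. Let $h>r$, $K_0=|F|+h$ and $m=m(r,h)$.*

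*(a) Suppose that $d\gg n^{(1-1/m)/L}$. Almost everywhere on $\Theta_h$, the rejection probability of (2.8) tends to zero and $\mathbb P(\widehat K=K)\to1$. For each $h'>h$, the rejection probability tends to one almost everywhere on $\Theta_{h'}$.*

*(b) Otherwise, no sequence of tests has rejection probability tending to zero almost everywhere on $\Theta_h$ and to one almost everywhere on $\Theta_{h+1}$. This holds even if the visible part is known.*

*Part (a) also holds for $1\le h\le r$.*

Theorem 2 disregards null sets of parameters, and these contain natural models, such as those with equal expected degrees. To cover every model, we consider rules that return either a number or "undecided". A rule is *valid* if, under every model satisfying Assumption 1, its probability of returning a wrong number tends to zero. Neither $K$ nor the zero pattern of $\mathbf P$ is restricted.

We treat two counts at once. For the *plain* count, call two vectors equivalent if they are equal. For the *degree-corrected* count, call them equivalent if they are proportional. Let $h^*$ be the number of classes among the hidden profiles, and let $K^*$ be $h^*$ plus the number of classes among the rows of $\mathbf P$ indexed by $F$.

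The plain count is $K$. A degree-corrected model with finitely many degree values, as in Zhao et al. (2012), is an SBM with one block for each community and degree value. The second count is its number of communities, provided that different communities are inequivalent in the sense above.

Let $\kappa$ be the least $m\ge L+1$ with the following property: every finitely supported measure on $[0,\infty)^F\setminus\{0\}$ with moments $y_\alpha$, $|\alpha|\le m$, has atoms in exactly $h^*$ classes.

**Theorem 3.** *(Sharp threshold for every parameter) For either count, the following statements hold.*

*(a) There is a single valid rule that returns $K^*$ with high probability under every model satisfying Assumption 1 and $d\gg n^{(1-1/\kappa)/L}$.*

*(b) If a model satisfies Assumption 1 and $r\ge1$, but not this growth condition, then no valid rule returns $K^*$ with high probability under it.*

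*(c) We always have $\kappa\le\max\{L+1,2h^*\}$. For the plain count, equality holds when $r=1$. For the plain count and $h>r$, almost everywhere on $\Theta_h$,*

$$m(r,h)\le\kappa\le\max\{L+1,2t\},$$

*where $t$ is the least integer with $\binom{r+t-1}{r}\ge h$.*

For $L=2$, the condition $r\ge1$ excludes only $K=1$. The first bound in (c) does not depend on the number of degree values. The last bounds show that, for fixed $r$ and $L$, both $m(r,h)$ and the typical value of $\kappa$ grow like $h^{1/r}$.

## 4. Examples and an extension

### 4.1 The effect of diverse friendships

Consider a core and $K-1$ cells. Each cell is linked only to itself and to the core, and the cells have different rates of attachment to the core. Let O belong to a cell, and let $L=2$. Then $r=1$ and $h=K-2$. By Theorem 3, for $K\ge4$ she can certify the number of cells if and only if

$$d\gg n^{1/2-1/(4(K-2))}.$$

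Additional gateways help considerably, as Table 1 shows.

Table 1: *The largest $h$ with $m(r,h)\le m$, and the corresponding degree condition for $L=2$. Stars mark the exceptional cases.*

| $m$ | condition | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=5$ | $r=10$ |
|---|---|---|---|---|---|---|---|
| 3 | $d\gg n^{1/3}$ | 1 | 3 | 4 | 7\* | 9 | 25 |
| 4 | $d\gg n^{3/8}$ | 2 | 5\* | 9\* | 14\* | 20 | 90 |
| 5 | $d\gg n^{2/5}$ | 2 | 6 | 13 | 25 | 41 | 272 |
| 6 | $d\gg n^{5/12}$ | 3 | 9 | 20 | 41 | 76 | 727 |

### 4.2 The exceptional cases

In the starred cases, counting the hidden communities is strictly easier than estimating their sizes and profiles.

**Corollary 1.** *Suppose that Assumption 2 holds, $(r,h,m)\in\mathcal E$, $\lambda_m\to\infty$ and $\lambda_{m+1}\not\to\infty$. Then $\widehat K$ is consistent almost everywhere on $\Theta_h$, but no estimator of $\nu$ is.*

For $L=2$, two gateways and five hidden communities, this happens throughout the range $n^{3/8}\ll d\le n^{2/5}$.

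### 4.3 An extension to selective individuals

Communities may also be hidden because O is atypical, even when all entries of $\mathbf P$ are positive. Let $L=2$, and suppose that O belongs to no community. She is linked to each node of community $k$ with probability $\rho\omega_k$, where $\omega$ is unknown. Put $F=\{k:\omega_k>0\}$, $r=|F|$ and $h=K-r$.

Fix a nonsingular $\mathbf P_{FF}$ and the products $\pi_a\omega_a$, $a\in F$. Let $\Theta'_h$ be the set of choices of $\pi$ and of $h$ hidden profiles in $(0,\infty)^r$.

**Theorem 4.** *(Selective individual) Let $h\ge r\ge1$, and let $m$ be the least integer, at least three, with $h(r+1)+r<\binom{r+m}{m}$. There is a sequence of tests whose rejection probability tends to zero almost everywhere on $\Theta'_h$, and to one almost everywhere on each $\Theta'_{h'}$ with $h'>h$, if and only if $d\gg n^{(1-1/m)/2}$.*

For $r=1$ we have $m=2K-1$, and the condition becomes $d\gg n^{(K-1)/(2K-1)}$.

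## 5. Discussion

An individual can count many more communities than she has friends in. The density of the network fixes how many moments of the hidden population she observes, and the diversity of her contacts fixes how many communities those moments resolve.

Several questions remain open. We keep $K$ fixed and do not derive a limiting null distribution for (2.7). The necessity in Theorem 2 is proved only for $h>r$, although Theorem 3 has no such restriction. The rule in Theorem 3 uses quantifier elimination, and a practical substitute would be useful. Continuous degree distributions and mixed memberships are not covered.

## Supplementary Material

### S1. Exploration of the network

Let $\mathcal F$ be generated by the labels of $V_0\cup\cdots\cup V_{L-1}$ and by the status of all pairs with an endpoint in $U=V_0\cup\cdots\cup V_{L-2}$. All that $\mathcal F$ reveals about an outsider is that it has no link to $U$. Given $\mathcal F$, the outsiders therefore have independent labels with law

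$$\widetilde\pi_k=Z^{-1}\pi_k\prod_{u\in U}(1-\rho P_{g_uk}), \tag{S.1}$$

where $Z$ is the normalizing constant. Given these labels as well, the edges within $S$ and from $S$ to the outsiders are independent, with their original probabilities.

Counting paths from O gives $\mathbb EN\le(d\max P_{kl})^{L-1}$. Hence, for a suitable $C$,

$$\mathbb P(N\le Cd^{L-1})\ge1/2. \tag{S.2}$$

**Lemma S1.** *Suppose that $P_{11}>0$ and $n^{2/3}\le d^L\le n^{1-1/(m+1)}$. With high probability, every $u\in U$ has $dP_{g_ua}\pi_a(1+O(n^{-c}))$ children in each community $a$. On this event, each $a\in F$ has $N_a\asymp d^{L-1}$ respondents, $|V_{L-2}|\asymp N/d$, and $\widetilde\pi_k=\pi_k(1+O(n^{-c}))$.*

*Proof.* Condition on all labels. With high probability, the community sizes are $n\pi_a(1+O(n^{-1/3}))$. Process the nodes of $U$ in breadth-first order. As long as the claim has held, only $O(d^{L-1})=O(n^{1-c})$ nodes have been discovered. The next count of children is then binomial with mean $dP_{g_ua}\pi_a(1+O(n^{-c}))$. Since $d\ge n^{2/(3L)}$, Chernoff's inequality and a union bound prove the first claim.

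Because $P_{11}>0$, each $a\in F$ is the endpoint of a walk of length exactly $L-1$ from community 1. This gives $N_a\asymp d^{L-1}$, and the size of $V_{L-2}$ follows in the same way. Finally, $\rho|U|=O(n^{-c})$ in (S.1). ∎

### S2. Proof of Theorem 1(a)

Work after thinning, and write $\Lambda$ for the resulting value of $\lambda_m$. In terms of the original value, $\Lambda=\min\{\lambda_m,n^{1/(m+1)}\}$. It is therefore enough to show that all errors are $O_p(\Lambda^{-c})$.

Condition on $\mathcal F$ and on the event of Lemma S1. Note that $N\rho=O(n^{-c})$ and that $\lambda_t\ge\Lambda$ for $t\le m$. The rows of $G$ are distinct, because for $a\ne b$ in $F$,

$$G_{aa}-2G_{ab}+G_{bb}=\sum_k\pi_k(P_{ak}-P_{bk})^2>0. \tag{S.3}$$

**Step 1 when $m\le L$.** The number of links from respondent $i$ to $J_1$ is binomial. By Chernoff's inequality, with high probability it equals $\frac d2(\mathbf P\pi)_{g_i}(1+O(n^{-c}))$ for every $i$. The numbers $(\mathbf P\pi)_a$ are distinct, so the grouping is exact.

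**Step 1 when $m\ge L+1$.** The Poisson sample exceeds $|J_1|$ with vanishing probability, so we may suppose that an unlimited supply of independent outsiders is available. An outsider is linked to exactly the two respondents $i,i'$ with probability $\rho^2G_{g_ig_{i'}}(1+o(1))$. This probability depends only on $g_i$ and $g_{i'}$.

By Poisson splitting, the graph of Step 1 has independent edges. Up to the diagonal, its adjacency matrix $A$ has as its mean a block-constant matrix $Q$ with

$$Q_{ii'}=\tfrac14n\rho^2G_{g_ig_{i'}}(1+o(1)).$$

Put $\Delta=Nn\rho^2$. Then $\Delta\asymp d^{L+1}/n=\lambda_{L+1}^{1/L}\ge\Lambda^{1/L}$. The matrix $Q$ has rank at most $|F|$. By (S.3), its rows for different communities are at distance at least $c\Delta/\sqrt N$.

We use the main theorem of Le et al. (2017), in the following form. Consider a graph on $N$ nodes with independent edges, and let $\Delta_0$ be $N$ times the largest edge probability. With probability at least $1-N^{-1}$, if $A'$ is obtained by deleting the edges at any set of at most $10N/\Delta_0$ nodes, and has maximum degree $\Delta'$, then

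$$\|A'-\mathbb EA\|\le C(\sqrt{\Delta_0}+\sqrt{\Delta'}).$$

Here $\Delta_0\asymp\Delta$. Delete the edges at nodes of degree above $\Delta^{3/2}$. By Chebyshev's inequality, the expected number of such nodes is $O(N\Delta^{-2})$. With high probability the theorem therefore applies, and $\|A'-Q\|\le C\Delta^{3/4}$.

Let $\widehat Q$ retain the eigencomponents of $A'$ with eigenvalues of modulus at least $\Delta^{4/5}$. By Weyl's inequality, $\widehat Q$ has rank at most $|F|$, and $\|\widehat Q-Q\|\le2\Delta^{4/5}$. The squared Frobenius norm of $\widehat Q-Q$ is thus at most $C\Delta^{8/5}$.

Put $\xi=\Delta^{9/10}/\sqrt N$, and call a row of $\widehat Q$ *good* if it is within $\xi$ of the same row of $Q$. At most $CN\Delta^{-1/5}$ rows are not good.

The groups are formed greedily. Choose an unassigned row with at least $N\Delta^{-1/10}$ unassigned rows within distance $2\xi$. Make a group of all unassigned rows within distance $4\xi$ of it. Repeat as long as possible, and add the remaining rows to the first group.

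A chosen row is within $2\xi$ of an unassigned good row, from community $a$ say. Its group then contains all good rows of $a$ and no other good row. Moreover, any good row of a community not yet treated is an eligible choice. So exactly $|F|$ groups are formed.

In both cases, with high probability $|\widehat F|=|F|$ and the fraction of misclassified respondents is $\eta=O(\Lambda^{-c})$.

**Step 2.** Given $\mathcal F$, the edges within $S$ and the links of $J_2$ are independent of the grouping. Condition on the grouping as well.

The bias of $\widehat P_{ab}$ is $O(\eta)$, and its variance is $O(1/(N^2\rho))$. Since $L\ge2$,

$$N^2\rho\asymp d^{2L-1}/n\ge d^{3L/2}/n=\lambda_3^{1/2}\ge\Lambda^{1/2}.$$

Next let $|\alpha|=t\le m$. The product $\prod_a(X_{ja})_{\alpha_a}$ counts ordered tuples of distinct neighbors of $j$ with $\alpha_a$ members in $\widehat S_a$. Hence

$$\mathbb E\widehat z_\alpha=z_\alpha+O(\eta+n^{-c}).$$

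The product is at most $(X)_t$, where $X=\sum_aX_{ja}$. The square $(X)_t^2$ is a fixed linear combination of $(X)_t,\ldots,(X)_{2t}$, and $\mathbb E(X)_s\le(CN\rho)^s$. Since the outsiders are independent,

$$\operatorname{Var}(\widehat z_\alpha)\le\frac{C}{n(N\rho)^t}\le\frac C\Lambda.$$

**Step 3.** A node $u\in V_{L-2}$ lies in an inner community, so $P_{g_uk}=0$ for $k\in H$. Lemma S1 then gives

$$d^{-1}\sum_{i\text{ child of }u}P_{g_ib}=G_{g_ub}+O(n^{-c}),\qquad b\in F.$$

The rows of $G$ are distinct, and $\widehat P$ and $\widehat G$ are consistent. With high probability, $u$ can therefore be misclassified only if at least $cd$ of its children are. This affects a fraction $O(\eta)$ of $V_{L-2}$.

Lemma S1 also gives

$$N_a=d\pi_a\sum_{u\in V_{L-2}}P_{g_ua}\,(1+O(n^{-c})),$$

and the sum is of order $N/d$. Thus $\widehat\pi_a-\pi_a=O_p(\Lambda^{-c})$. The bound for $\widehat y_\alpha$ follows from (2.1) and (2.6). ∎

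### S3. Proof of Theorem 1(b)

Let $\nu,\nu'$ be the two hidden measures. We may assume $y_0>0$, since otherwise the models coincide. Pass to a subsequence along which $\lambda_m$ is bounded.

Nodes of $U$ have no links to hidden communities, so the data generating $\mathcal F$ have the same law in both models. Given these data, so do the edges within $S$. In (S.1), the product equals one for hidden $k$. The constant $Z\ge y_0$ is the same in both models.

Consider the probability that an outsider's set of neighbors in $S$ is exactly $R$. Its values under the two models differ by

$$Z^{-1}\int\prod_{i\in R}\rho x_{g_i}\prod_{i\in S\setminus R}(1-\rho x_{g_i})\,d(\nu-\nu')
=Z^{-1}\sum_{R\subseteq W\subseteq S}(-1)^{|W\setminus R|}\int\prod_{i\in W}\rho x_{g_i}\,d(\nu-\nu'),$$

where $x_{g_i}$ denotes a coordinate of the integration variable. The terms with $|W|<m$ vanish. On the event in (S.2), summing over $R$ bounds the total variation distance for one outsider by

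$$C\sum_{t\ge m}\binom Nt2^t(C\rho)^t\le C(N\rho)^m\le C/n.$$

The outsiders are conditionally independent. The two partial networks can thus be coupled to agree with probability at least $\frac12(1-C/n)^n$. This is bounded away from zero, and it is a lower bound on the sum of the two error probabilities of any test. ∎

### S4. Proofs of Theorem 2 and Corollary 1

**Lemma S2.** *Fix the order of the moments in (2.3).*

*(i) Suppose that the differential of $\varphi_h$ is nowhere onto, and let $h'>h$. Then almost every point of $\Theta_{h'}$ has its moment vector at positive distance from the image of $\varphi_h$.*

*(ii) Suppose that the differential is onto at a point $\theta\in\Theta_h$ with distinct profiles. Then some point of $\Theta_{h+1}$ with distinct profiles has the same moments as $\theta$. Moreover, any sets of full measure in $\Theta_h$ and $\Theta_{h+1}$ contain a pair of points, one from each, with equal moments.*

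*Proof.* (i) Let $\mathcal V$ be the smallest real algebraic set containing the image of $\varphi_h$ over all real arguments. It is invariant under scaling. By the Jacobian criterion, the coordinates of $\varphi_h$ are algebraically dependent, so $\mathcal V$ is not the whole space.

Suppose that a subset of $\Theta_{h'}$ of positive measure is mapped into $\mathcal V$. Polynomial identities then give $\varphi_{h'}(w,x)\in\mathcal V$ whenever $\sum_kw_k=y_0$. By scaling and continuity, the same holds for all real $(w,x)$.

In particular, for all $s\in\mathbb R$ and $x\in\mathbb R^r$, the algebraic set $\mathcal V-sv(x)$ contains the image of $\varphi_h$. Hence $\mathcal V+sv(x)\subseteq\mathcal V$. The vectors $v(x)$ span the whole space, which is a contradiction. Since $\mathcal V$ is closed, (i) follows.

(ii) Choose a new profile $x\in(0,\infty)^r$. For small $s>0$, the implicit function theorem gives a point $\theta_s$ near $\theta$ with

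$$\varphi_h(\theta_s)=\varphi_h(\theta)-sv(x).$$

Adding an atom of mass $s$ at $x$ gives the required $\theta'\in\Theta_{h+1}$.

Regard $\varphi_h$ and $\varphi_{h+1}$ as maps from $\Theta_h$ and $\Theta_{h+1}$ into the hyperplane of moment vectors with total mass $y_0$. They are submersions at $\theta$ and $\theta'$, so in local coordinates they are projections. By Fubini's theorem, the image of a set of full measure under either map contains almost every point of a neighborhood of $\varphi_h(\theta)$. The two images therefore intersect. ∎

*Proof of Theorem 2.* (a) For $a\in D$, the number $(\mathbf P\pi)_a$ is a constant plus $y_{e_a}$. By Assumption 2, the numbers $(\mathbf P\pi)_a$, $a\in F$, are thus distinct almost everywhere on each $\Theta_{h'}$, $h'\ge1$. The hidden profiles are also distinct almost everywhere. The unobserved block $\mathbf P_{HH}$ may be taken to be positive. So Assumption 1 holds, and Theorem 1(a) applies at every order from 3 to $m$. In particular, $\widehat D=D$ with high probability.

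Let $1\le h_0\le h$ and $m_0=m(r,h_0)$. By Lemma 1, we have $m_0\le m$, and the differential of $\varphi_{h_0}$ at order $m_0$ is nowhere onto. Almost everywhere on $\Theta_{h_0}$, Theorem 1(a) gives $T_{m_0}(h_0)=o_p(\tau_{m_0})$. Almost everywhere on $\Theta_{h'}$ with $h'>h_0$, Lemma S2(i) shows that this statistic is bounded away from zero in probability. Since $\tau_{m_0}\to0$, the claims about the test and about Algorithm 1 follow.

(b) At order $m-1$, the differential of $\varphi_h$ is onto at almost every point. This follows from Lemma 1 when $m\ge4$, and from $h>r$ when $m=3$. If the stated tests existed, Lemma S2(ii) would give a point of $\Theta_h$ and a point of $\Theta_{h+1}$ that are consistently distinguished but share their moments up to order $m-1$. This contradicts Theorem 1(b). ∎

*Proof of Corollary 1.* In each exceptional case $m=m(r,h)$, so Theorem 2 gives the first claim.

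Near a general point, $\varphi_h$ has constant rank $\binom{r+m}{m}-1<h(r+1)$. Its local fibers thus have positive dimension. They lie in $\Theta_h$, because the total mass is one of the moments. By Fubini's theorem, any set of full measure contains two nearby points of one fiber, and these define different measures $\nu$. An estimator consistent at both would contradict Theorem 1(b) at order $m+1$. ∎

### S5. Proof of Theorem 3

**Part (c).** Choose one hidden profile $x_k$ from each class. Put $q_k(x)=\|x-x_k\|^2$ for the plain count, and

$$q_k(x)=\|x\|^2\|x_k\|^2-\langle x,x_k\rangle^2$$

for the degree-corrected count. On $[0,\infty)^F\setminus\{0\}$, the polynomial $q_k$ is nonnegative and vanishes exactly on the class of $x_k$.

Let $\nu'$ have the same moments as $\nu$ up to order $2h^*$. Then $\int\prod_kq_k\,d\nu'=0$, so $\nu'$ is supported on these classes. For each $l$ we have $\int\prod_{k\ne l}q_k\,d\nu'>0$, so $\nu'$ charges class $l$. This proves the first bound.

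When $r=1$, a polynomial of degree at most $2h-1$ with $h$ double roots is zero. Lemma S2(ii) then shows that $\kappa\ge2h$. The same lemma gives $\kappa\ge m(r,h)$ almost everywhere when $h>r$.

For the last upper bound, note that the first moments confine $\nu'$ to the coordinates $D$. General points $x_1,\ldots,x_h$ admit polynomials $\ell_k$ of degree at most $t-1$ with $\ell_k(x_l)=\mathbb I(k=l)$. The polynomial

$$\Big(1-\sum_k\ell_k(x)\Big)^2+\sum_k\ell_k(x)^2\|x-x_k\|^2$$

has degree at most $2t$, is nonnegative, and vanishes exactly at the $x_k$. The moments up to order $2t$ therefore confine $\nu'$ to these points. The integrals of the $\ell_k$ then fix the masses.

**Part (a).** Fix $m$ and $|F|$, and let $M$ be the number of moments of order at most $m$. Let $\mathcal A_j$ be the set of vectors that have a finitely supported representing measure on $[0,\infty)^F\setminus\{0\}$, and for which all such measures charge exactly $j$ classes.

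By Carathéodory's theorem, a finitely supported measure can be replaced, without changing these moments, by one supported on at most $M$ of its atoms. Hence $\mathcal A_j$ is empty for $j>M$.

Also, if some representing measure charges a number of classes other than $j$, then so does one with at most $M+j+1$ atoms. If the number is less than $j$, apply Carathéodory's theorem directly. If it is greater, keep $j+1$ inequivalent atoms and apply the theorem to the rest.

Thus $\mathcal A_j$ is defined by a first-order formula over the real numbers. By the Tarski–Seidenberg theorem (Bochnak et al., 1998), membership in $\mathcal A_0,\ldots,\mathcal A_M$ is determined by the signs of finitely many polynomials in $y$.

For each such polynomial $p$, estimate the sign of $p(y)$ as zero if $|p(\widehat y)|\le\tau_m$, and as the sign of $p(\widehat y)$ otherwise. If $m\ge L+1$ and $\lambda_m\to\infty$, Theorem 1(a) gives $p(\widehat y)-p(y)=o_p(\tau_m)$. All signs are then correct with high probability. Proportionality of the rows $a,b\in F$ is decided in the same way, since it is equivalent to $G_{aa}G_{bb}-G_{ab}^2=0$.

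The rule runs through those $m\in\{L+1,\ldots,n\}$ for which the sequence $\lambda_m$ diverges, in increasing order. At the first $m$ for which it finds $y\in\mathcal A_j$ for some $j$, it returns $j$ plus the number of visible classes. If there is no such $m$, it returns "undecided".

Under any fixed model, $y$ lies in none of the $\mathcal A_j$ for $L+1\le m<\kappa$, and it lies in $\mathcal A_{h^*}$ for $m=\kappa$. Only finitely many decisions matter, and all are correct with high probability. So with high probability the rule returns $K^*$ if $\lambda_\kappa\to\infty$, and "undecided" otherwise.

**Part (b).** It suffices to find a second model that satisfies Assumption 1, has a different count, and cannot be consistently distinguished from the given one.

Suppose first that $\kappa>L+1$. Then some $\nu'$ has the same moments as $\nu$ up to order $\kappa-1$ but charges a different number of classes. Its first moments force its atoms to vanish on $I$. Use these atoms as hidden communities, keeping the visible part and taking any positive symmetric hidden block. The matrix $G$ is unchanged, so the visible rows remain distinct and have the same proportionality relations. Theorem 1(b) completes this case.

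Now let $\kappa=L+1$, and pass to a subsequence along which $d^{L+1}/n$ is bounded. Split a gateway community $a$ into two by giving its members independent uniform signs $\sigma_i$. Replace $P_{aa}$ by $P_{aa}+\epsilon\sigma_i\sigma_j$, where $0<\epsilon<P_{aa}$, and leave all other entries unchanged. The two new rows are inequivalent to each other and to all other visible rows. So Assumption 1 holds, and both counts increase.

Reveal the original labels of all nodes and the status of all pairs meeting $U$. No node of $U$ lies in $a$. These data therefore have the same law in both models and are independent of the signs. The only observed pairs whose law depends on the signs are those inside $a$ with an endpoint in $S$. Call this set of pairs $\Gamma$, and put

$$s=\frac{(\rho\epsilon)^2}{\rho P_{aa}(1-\rho P_{aa})}\le C\epsilon^2\rho.$$

Under the original model, the conditional likelihood ratio has second moment

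$$\mathbb E_\sigma\prod_{ij\in\Gamma}(1+s\sigma_i\sigma_j)=\sum_{E\subseteq\Gamma\text{ even}}s^{|E|}\le\exp\Big(\sum_{\gamma\subseteq\Gamma\text{ cycle}}s^{|\gamma|}\Big).$$

Here $E$ is even if all its degrees are even. The inequality holds because such a set is an edge-disjoint union of cycles.

A cycle in $\Gamma$ passes through $t\ge2$ respondents, and consecutive respondents are joined either directly or through one outsider. The sum over cycles is therefore at most

$$\sum_{t\ge2}\{N(s+ns^2)\}^t.$$

On the event in (S.2),

$$N(s+ns^2)\le C\epsilon^2d^L/n+C\epsilon^4d^{L+1}/n\le1/2$$

for a small fixed $\epsilon$. The second moment is then at most $e^{1/2}<2$, so the conditional total variation distance is at most $1/2$. The unconditional distance is at most $3/4$ along the subsequence, and no test is consistent. ∎

### S6. Proof of Theorem 4

Lemma S1 holds with $\omega_a$ in place of $P_{1a}$. The visible rows are distinct because $\mathbf P_{FF}$ is nonsingular. The analysis of Steps 0–2 thus applies unchanged, and $\widehat P$ and $\widehat z$ have errors $o_p(\tau_m)$ when $\lambda_m\to\infty$.

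Theorem 1(b) also has a direct analogue. Each node is a friend of O in community $a$ with the fixed probability $\rho\pi_a\omega_a$. An outsider's label has law proportional to $\pi_k-\rho\pi_k\omega_k$. For two models, the laws of an outsider's profile therefore differ by $Z^{-1}$ times the difference of their measures $\sum_{k=1}^K\pi_k\delta_{x_k}$, with a common $Z\to1$. By the argument of Section S3, models with equal $z_\alpha$ for $|\alpha|<m$ cannot be consistently distinguished unless $\lambda_m\to\infty$.

The relevant moment map is now

$$\varphi'_h=\varphi_h+\sum_{a\in F}w_av(x_a),$$

where the visible profiles are fixed and their weights are free. The proof of Lemma S2 applies to it without change. Its differential fails to be onto exactly when a nonzero polynomial of the given degree is singular at the hidden profiles and vanishes at the $r$ visible ones.

Let $e$ be the dimension of the space of polynomials of that degree that are singular at $h$ general points. Vanishing at $r$ further general points reduces the dimension to $\max\{e-r,0\}$. The visible profiles are affinely independent, and an invertible affine map carries them to any other affinely independent $r$-tuple. The same dimension therefore holds for the given visible profiles and general hidden ones.

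For degree $j\ge3$, Lemma 1 shows that $e>r$ exactly when $h(r+1)+r<\binom{r+j}{j}$. In the exceptional cases both statements fail, since $e=1\le r$. For degree two and $h\ge r$, we have $e\le1$. Indeed, a quadratic that is singular at $r$ affinely independent points is a multiple of the square of the equation of their hyperplane.

Hence the differential is nowhere onto at order $m$, and is onto almost everywhere at order $m-1$. Necessity follows as in Theorem 2(b).

For sufficiency, consider the probability measures with atoms at the $r$ estimated visible profiles and at no more than $h$ further points. Reject when $\widehat z$ is at distance greater than $\tau_m$ from the set of their moment vectors. The weights are at most one, so using estimated profiles in place of the true ones changes this distance by $o_p(\tau_m)$. The conclusion follows as in Theorem 2(a). ∎

## References

Alexander, J. and A. Hirschowitz (1995). Polynomial interpolation in several variables. *Journal of Algebraic Geometry 4*(2), 201–222.

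Allman, E. S., C. Matias, and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *The Annals of Statistics 37*(6A), 3099–3132.

Améndola, C., K. Ranestad, and B. Sturmfels (2018). Algebraic identifiability of Gaussian mixtures. *International Mathematics Research Notices 2018*(21), 6556–6580.

Bickel, P. J. and P. Sarkar (2016). Hypothesis testing for automated community detection in networks. *Journal of the Royal Statistical Society: Series B 78*(1), 253–273.

Bochnak, J., M. Coste, and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Brambilla, M. C. and G. Ottaviani (2008). On the Alexander–Hirschowitz theorem. *Journal of Pure and Applied Algebra 212*(5), 1229–1251.

Chen, K. and J. Lei (2018). Network cross-validation for determining the number of communities in network data. *Journal of the American Statistical Association 113*(521), 241–251.

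Davison, A. and O. G. Ward (2026). Community detection from aggregated relational data: Identifiability and spectral recovery. *arXiv:2610.03937*.

Florescu, L. and W. Perkins (2016). Spectral thresholds in the bipartite stochastic block model. In *Conference on Learning Theory*, pp. 943–959.

Han, X., Y. X. R. Wang, Q. Yang, and X. Tong (2024). Individual-centered partial information in social networks. *Journal of Machine Learning Research 25*(230), 1–60.

Holland, P. W., K. B. Laskey, and S. Leinhardt (1983). Stochastic blockmodels: First steps. *Social Networks 5*(2), 109–137.

Jin, J., Z. T. Ke, S. Luo, and M. Wang (2023). Optimal estimation of the number of network communities. *Journal of the American Statistical Association 118*(543), 2101–2116.

Le, C. M., E. Levina, and R. Vershynin (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms 51*(3), 538–561.

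Lei, J. (2016). A goodness-of-fit test for stochastic block models. *The Annals of Statistics 44*(1), 401–424.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *The Annals of Statistics 17*(2), 722–740.

Mossel, E., J. Neeman, and A. Sly (2015). Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields 162*, 431–461.

Vandermeulen, R. A. and C. D. Scott (2019). An operator theoretic approach to nonparametric mixture models. *The Annals of Statistics 47*(5), 2704–2733.

Wang, Y. X. R. and P. J. Bickel (2017). Likelihood-based model selection for stochastic block models. *The Annals of Statistics 45*(2), 500–528.

Wu, Y., X. Ding, J. Zhang, W. Lan, and C.-L. Tsai (2026). A spectral inference method for determining the number of communities in networks. *arXiv:2603.04315*.

Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory 62*(6), 3702–3720.

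Zhao, Y., E. Levina, and J. Zhu (2012). Consistency of community detection in networks under degree-corrected stochastic block models. *The Annals of Statistics 40*(4), 2266–2292.

Zhu, X., X. Han, and Q. Yang (in press). Inference of community numbers in partial networks. *Statistica Sinica*. DOI: 10.5705/ss.202024.0305.
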